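# SUFFICIENT DIMENSION REDUCTION IN POLYNOMIAL TIME WITHOUT THE LINEARITY CONDITION FOR TIME-TO-EVENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of the central subspace that avoid the linearity condition usually smooth in all $p$ covariates or rely on the global solution of a nonconvex problem. We show that both can be avoided for right-censored data with a bounded hazard and a bounded number of indices. Suppose that the standardized covariates have an unknown log-concave distribution, or are independent and bounded. Then a least squares criterion can be minimized to any fixed accuracy, over all subspaces and all bounded Lipschitz links, with time and sample size polynomial in $p$. No dimension reduction model has to be correct. Suppose next that the model holds with a smooth nondegenerate link, that the probability of complete follow-up is bounded below, and that the covariates are log-concave or a light-tailed mixture of well-conditioned normal vectors. Then a polynomial-time estimator recovers the structural dimension and attains the optimal rate $(p/n)^{1/2}$ once $n$ exceeds a fixed power of $p$. Censoring is conditionally independent, may depend on all covariates, and is never modeled. The exponents are large, so the results concern computational feasibility rather than current practice.

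*Key words and phrases:* Central subspace, counting process, global optimization, log-concave distribution, Poincaré inequality, structural dimension.

## 1. Introduction

Sufficient dimension reduction (Li (1991)) looks for a few linear combinations of $p$ covariates that carry all of their information about a response. For a censored failure time, Huang and Chan (2020) proposed to obtain the number of combinations and their coefficients from one counting process criterion, with no inverse censoring weights and no linearity condition on the covariates. Their estimator is defined as a global minimizer over a Grassmann manifold, and is computed by local iterations from a kernel-based initial value. This raises a basic question. Can such a program be carried out, with a guarantee, at a cost that grows only polynomially in $p$?

The classical methods do not answer this question, even without censoring. Inverse regression and its censored versions (Li (1991); Li, Wang and Chen (1999); Lu and Li (2011)) are fast, but they require the conditional mean of the covariates given the indices to be linear. Local smoothing methods (Hristache et al. (2001); Xia et al. (2002); Xia, Zhang and Xu (2010)) remove this condition, but they begin by smoothing in all $p$ coordinates. Semiparametric estimating equations (Ma and Zhu (2012); Zhao, Ma and Lu (2017); Sun et al. (2019)) also remove it, but one must locate the correct root of a nonlinear system.

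Polynomial-time guarantees for general links are available for normal covariates (Damian, Lee and Bruna (2025); Diakonikolas et al. (2025a,b)) and spherically symmetric covariates (Latourelle-Vigeant and Misiakiewicz (2026)). Other results use the score function of the covariates (Babichev and Bach (2018)), independence between the relevant and irrelevant subspaces (Vempala and Xiao (2011)), or a single index with a monotone link (Kakade et al. (2011)). Polynomial regression predicts well under much more general light-tailed designs (Kalai et al. (2008); Chandrasekaran et al. (2024)), but it returns a function of all $p$ covariates and not a subspace. We know of no polynomial-time method that recovers a general central subspace under an arbitrary unknown log-concave design.

We give such a method. Throughout, the hazard and the number of indices are bounded, and the covariates have exponential tails. Theorem 1 assumes a Poincaré-type inequality, which holds for all standardized log-concave designs and for independent bounded covariates. It shows that a weight-free criterion can be globally minimized to any fixed accuracy in polynomial time, even under misspecification. Theorem 2 adds a correct model and an overlap condition, and needs the Poincaré inequality only conditionally on a latent variable. It recovers the structural dimension exactly, and the subspace within $\varepsilon$, at a cost polynomial in both $p$ and $1/\varepsilon$. Theorem 3 gives the optimal rate $(p/n)^{1/2}$ for smoother links when $n$ exceeds a fixed power of $p$.

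Several ingredients come from earlier work. For normal covariates, Diakonikolas et al. (2021) fitted a polynomial, extracted the leading eigenvectors of its gradient outer product, and searched their span. Iterative enlargement of a subspace is used by Diakonikolas et al. (2025a,b) and Damian, Lee and Bruna (2025). These arguments rest on Hermite expansions. Empirical derivative penalties appear in Rosasco et al. (2013), and our last step is a Gauss–Newton iteration in the spirit of Xia et al. (2002). The new ingredient is Proposition 1. It shows that one heavily penalized regression yields $O(\log p)$ directions along which the current subspace can be moved toward *every* substantially better subspace. A space of this dimension can be searched exhaustively in polynomial time.

Section 2 states the model and assumptions. Section 3 presents the estimator and its properties, and Section 4 verifies the design conditions. Section 5 discusses limitations. The proofs are in the Appendix.

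## 2. Dimension Reduction Model and Design Conditions

Let $T$ be a failure time, $C$ a censoring time, and $X\in\mathbb R^p$ a covariate vector, with $T\perp\!\!\!\perp C\mid X$. The study period is $[0,1]$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=T\wedge C\wedge1$ and $\delta=1(T\le C\wedge 1)$. Put $N_t=1(Y\le t,\delta=1)$ and $R_t=1(Y\ge t)$. If $f(t,x)$ denotes the conditional hazard of $T$, then $N_t-\int_0^tR_sf(s,X)\,ds$ is a martingale.

Let $\mathcal O_d$ be the set of $p\times d$ matrices with orthonormal columns. Write $P_A$ for the orthogonal projection onto a subspace $A$, or onto the column space of a matrix $A$, and set
$$\Delta(A,B)=\|(I-P_A)B\|_F .$$
For $A,B\in\mathcal O_d$ we have $\|P_A-P_B\|_F=2^{1/2}\Delta(A,B)$. For a link $g$ on $[0,1]\times\mathbb R^d$ and any $p\times d$ matrix $B$, write $g_B(t,x)=g(t,B^{\mathrm T}x)$.

We fix a constant $b\ge1$ and an upper bound $\bar d\ge1$ on the number of indices, and assume $p>2\bar d$. Let $\mathcal F_d$ be the class of links with $|g|\le b$ for which $g$ and $\nabla_zg$ are $b$-Lipschitz in $(t,z)$. For polynomials on $\mathbb R^p$, define
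$$\mathcal E(\theta,\theta')=\sum_{j\ge1}E\langle\nabla^j\theta(X),\nabla^j\theta'(X)\rangle,\qquad \mathcal E(\theta)=\mathcal E(\theta,\theta),$$
where $\nabla^j\theta$ is the array of all $j$th partial derivatives. We use the following conditions.

**A1** $0\le f\le b$, and $E\exp(|v^{\mathrm T}X|/b)\le2$ for every unit vector $v$.

**A2** There is a random element $S$, with $S\perp\!\!\!\perp(T,C)\mid X$, such that every polynomial $\theta$ satisfies
$$E\operatorname{var}\{\theta(X)\mid S\}\le b\,(\log p)\,\mathcal E(\theta).$$

**A3** $f(t,x)=\lambda(t,B_0^{\mathrm T}x)$ for some $0\le d_0\le\bar d$, $B_0\in\mathcal O_{d_0}$, and $\lambda\in\mathcal F_{d_0}$.

**A4** The following hold for some $\rho\in[1/b,b]$.

1. $\mathrm{pr}(Y=1\mid X)\ge1/b$.
2. For each $W\in\mathcal O_j$ with $j\le2\bar d$, with probability at least $1/b$, the conditional law of $W^{\mathrm T}X$ given $S$ dominates $b^{-1}$ times Lebesgue measure on $[-\rho,\rho]^j$.
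3. $\int_0^1\int_{|z|\le\rho/2}\nabla_z\lambda\,\nabla_z\lambda^{\mathrm T}\,dz\,dt\succeq b^{-1}I_{d_0}$.

Assumption A2 is a weak Poincaré inequality. The variable $S$, which may be constant, allows for mixtures. It is neither observed nor estimated. Assumption A3 is the dimension reduction model, and A4 ensures identifiability. By Lemma 4 in the Appendix, $\mathrm{span}(B_0)$ is then the unique sufficient subspace of smallest dimension on the study period. We call it the central subspace, and call $d_0$ the structural dimension.

The procedure may use $b$, $\bar d$, and $\rho$. It does not know the link, the covariate distribution, or the censoring distribution. Running times count real arithmetic operations, with the usual polynomial cost for matrix decompositions.

## 3. The Proposed Estimator

Define $\langle h,h'\rangle=E\int_0^1R_th(t,X)h'(t,X)\,dt$, with norm $\|\cdot\|$. The martingale property gives
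$$L(h):=E\left\{\int_0^1R_th^2(t,X)\,dt-2\int_0^1h(t,X)\,dN_t\right\}=\|f-h\|^2-\|f\|^2. \tag{3.1}$$
Let $\widehat L$ be the sample analogue of $L$. This is the standard least squares contrast for intensities (see Comte, Gaïffas and Guilloux (2011)). It differs from the criterion of Huang and Chan (2020), but it too involves no inverse weights.

For an integer $m$, let $\mathcal I_m$ be the partition of $[0,1]\times\mathbb R^d$ consisting of the half-open cubes of side $1/m$ that tile $[0,1)\times[-m,m)^d$, together with one remainder cell. For $A\in\mathcal O_d$, put $1_I^A(t,x)=1\{(t,A^{\mathrm T}x)\in I\}$, and let $\mathcal G_m(A)$ be the span of these indicators. Define
$$e_m(A)=\inf_{h\in\mathcal G_m(A)}\|f-h\|,\qquad \bar e_m(A)=\inf_{\{a_I\}}\Big\|f-\sum_{I\in\mathcal I_m}a_I(S)1_I^A\Big\|,$$
where the norm is extended in the obvious way to functions of $(t,X,S)$. Then $\bar e_m(A)\le e_m(A)$, with equality when $S$ is constant.

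To improve a candidate $A$, we let $m$ be a multiple of an integer $m_0$ and consider
$$h=\sum_{I\in\mathcal I_m}a_I1_I^A+\sum_{I\in\mathcal I_{m_0}}\theta_I(x)1_I^A, \tag{3.2}$$
where the $a_I$ are constants and the $\theta_I$ are polynomials on $\mathbb R^p$ of degree at most $k$. We identify $h$ with the vector of all $a_I$ and all monomial coefficients, and write $|h|$ for its Euclidean norm. Put $\mathcal E(h,h')=\sum_I\mathcal E(\theta_I,\theta'_I)$. Let $\widetilde h$, with polynomials $\widetilde\theta_I$, minimize
$$\widehat L(h)+\gamma\widehat{\mathcal E}(h)+\zeta|h|^2, \tag{3.3}$$
where $\widehat{\mathcal E}$ is the sample analogue of $\mathcal E$. This requires solving one linear system. Define a symmetric $p\times p$ matrix $\widehat\Gamma$ by
$$v^{\mathrm T}\widehat\Gamma v=\frac1n\sum_{i=1}^n\sum_{I\in\mathcal I_{m_0}}\sum_{j\ge0}\|\nabla^j\partial_v\widetilde\theta_I(X_i)\|_F^2, \tag{3.4}$$
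where $\partial_v$ is the derivative along $v$. Finally, let $V(A)$ be spanned by the columns of $A$ and the $r\wedge p$ leading eigenvectors of $\widehat\Gamma$.

**Proposition 1.** *Suppose that* A1–A2 *hold. There is $c_1=c_1(b,\bar d)\ge1$ such that, for each $\eta\in(0,1/2]$, there are constants $k,m_0,K$, depending only on $(\eta,b,\bar d)$, with the following property.*

*Let $A\in\mathcal O_d$ with $1\le d\le\bar d$, let $0<\sigma\le\bar d^{1/2}$, and let $0<\alpha<1$. Take $\gamma=b\eta^{-2}\log p$, and let $m$ be the least multiple of $m_0$ with $c_1/m\le\eta\sigma$. One can choose $r\le K\log p$ and $\zeta\ge(p/\sigma)^{-K}$, independently of the unknown distribution, so that if $n\ge(p/\sigma)^K/\alpha$, then with probability at least $1-\alpha$,*
$$\bar e_m(A)\le(1+\eta)\left\{\|f-g_B\|+c_1\|(P_{V(A)}-P_A)B\|_F+4\eta\sigma\right\} \tag{3.5}$$
*simultaneously for all $g\in\mathcal F_d$ and all $B\in\mathcal O_d$ with $\Delta(A,B)\le\sigma$.*

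The idea is as follows. The penalty in (3.3) is so heavy that, by A2, the fitted polynomials are nearly constant given $S$. They are therefore of little use for prediction, but through the normal equations their derivatives record the correlations of the residual with polynomials of $X$. The same penalty bounds the trace of (3.4), so that all but $O(\log p)$ directions are negligible. If $B$ fits substantially better than $A$, then (3.5) forces it to have a substantial component in the new directions, and that component does not shrink with $p$.

This leads to the following procedure for a target accuracy $\varepsilon$. Put $\tau=\eta/c_1$. The data are split into equal parts, and each generation and each selection step uses a new part.

**Step a.** For $d=0$, let $\widehat h_0$ minimize $\widehat L$ over the step functions of $t$ on $\mathcal I_m$ with values in $[0,b]$. Here $m$ is the value used in the last pass of Step b.

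**Step b.** For each $d=1,\ldots,\bar d$, start with $\sigma=\bar d^{1/2}$ and an arbitrary root $A\in\mathcal O_d$.

> **Step b1.** For a node $A$, compute $V(A)$. Let $Q$ range over a $(\tau\sigma/4)$-net of the $d\times d$ matrices with $\|Q\|_F\le d^{1/2}$. Let $H$ range over a $(\tau/4)$-net of the $p\times d$ matrices with columns in $V(A)$ and $\|H\|_F\le1$. For each pair, create a child in $\mathcal O_d$ whose span contains the columns of $AQ+\sigma H$.
>
> **Step b2.** Apply Step b1 for $\lceil2/\tau^2\rceil$ generations. Let $\mathcal L$ be the list of all nodes.
>
> **Step b3.** Minimize $\widehat L(h)$ over $A\in\mathcal L$ and over $h\in\mathcal G_m(A)$ with coefficients in $[0,b]$. Call the minimizer $(\widehat B_d,\widehat h_d)$. The coefficients are truncated ratios of event counts to exposure times.
>
> **Step b4.** If $\sigma>\varepsilon$, halve $\sigma$ and repeat Steps b1–b3 with root $\widehat B_d$.

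**Step c.** Let $\widehat d$ minimize $\widehat L(\widehat h_d)+\varepsilon d$ over $0\le d\le\bar d$, and put $\widehat B=\widehat B_{\widehat d}$.

Our first theorem concerns global optimization. It requires neither a dimension reduction model nor a lower bound on follow-up.

**Theorem 1.** *Suppose that* A1–A2 *hold with $S$ constant, and let $1\le d\le\bar d$ and $\varepsilon,\alpha\in(0,1)$. There is $K=K(\varepsilon,b,\bar d)$ such that, if $n\ge p^K/\alpha$, one suitably tuned pass of Steps* b1–b3 *takes at most $np^K$ operations and, with probability at least $1-\alpha$, gives*
$$\|f-\widehat h_d\|\le\inf_{B\in\mathcal O_d}\inf_g\|f-g_B\|+\varepsilon .$$
*Here $\widehat h_d$ depends on $x$ only through $\widehat B_d^{\mathrm T}x$, and $g$ ranges over all $b$-Lipschitz links with $|g|\le b$.*

When the model holds, the exponent no longer depends on the accuracy, and mixtures are allowed.

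**Theorem 2.** *Suppose that* A1–A4 *hold. There are positive constants $\eta,\varepsilon_0,K$, depending only on $(b,\bar d)$, with the following property. If $0<\varepsilon\le\varepsilon_0$, $0<\alpha<1$, and $n\ge(p/\varepsilon)^K/\alpha$, then Steps* a–c *take at most $n(p/\varepsilon)^K$ operations, and*
$$\mathrm{pr}\left(\widehat d=d_0,\ \|P_{\widehat B}-P_{B_0}\|_F\le\varepsilon\right)\ge1-\alpha .$$

To obtain the optimal rate, take $K$ in Theorem 2 to be a positive integer, and run Steps a–c on half of the data with $\varepsilon=n^{-1/(4K)}$. If $d=\widehat d\ge1$, put
$$s=2d+2,\qquad m_1=\lfloor\varepsilon^{-1/s}\rfloor,\qquad m_2=\lfloor n^{1/(2s)}\rfloor .$$
Let $\mathcal P_m$ be the space of piecewise polynomials of degree less than $s$ on the regular grid of $m^{d+1}$ cells in $[0,1]\times[-\rho,\rho]^d$, extended by zero outside this set. Starting from $A=\widehat B$, apply the next step $2Ks$ times, using a new, equal part of the remaining data for each fit.

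**Step d.** Minimize $\widehat L(g_A)$ over $g\in\mathcal P_{m_1}$, and let $\widehat w(t,u)$ be the cellwise gradient in $u$ of the minimizer. Then minimize $\widehat L$ over the functions
$$g(t,A^{\mathrm T}x)+\widehat w(t,A^{\mathrm T}x)^{\mathrm T}D^{\mathrm T}x,\qquad g\in\mathcal P_{m_2},\quad D\in\mathbb R^{p\times d},\quad A^{\mathrm T}D=0 .$$
Replace $A$ by an orthonormal basis of $\mathrm{span}(A+\widehat D)$.

Call the final matrix $\widetilde B$, with $\widetilde B=\widehat B$ if $\widehat d=0$.

**Theorem 3.** *Suppose that* A1–A4 *hold, and that all partial derivatives of $\lambda$ in $(t,z)$ up to order $2d_0+2$ are bounded by $b$. Let $n\to\infty$ with $n\ge p^{4K}$. Then Steps* a–d *run in time polynomial in $n$,*
$$\mathrm{pr}(\widehat d=d_0)\to1,\qquad\text{and}\qquad\|P_{\widetilde B}-P_{B_0}\|_F=O_p\{(p/n)^{1/2}\},$$
*uniformly over the distributions satisfying these assumptions.*

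**Remark 1.** For large $b$, the rate in Theorem 3 cannot be improved by any estimator. Take $X\sim N(0,I_p)$, $C\equiv1$, and $f(t,x)=2+\sin(v^{\mathrm T}x)$ with $|v|=1$. The Kullback–Leibler divergence between the observations under $v$ and $v'$ is at most $n|v-v'|^2$. Fano's inequality on a packing of a spherical cap then gives the usual lower bound of order $(p/n)^{1/2}$.

**Remark 2.** One should not expect a universal exponent $K$. Even with normal covariates and one index, Damian et al. (2024) give smooth models for which statistical query algorithms need an arbitrarily large power of $p$ observations.

## 4. Examples of Covariate Distributions

The design conditions are the tail bound in A1, the inequality A2, and the density bound A4(2).

**Proposition 2.** *Fix $a\ge1$. The following statements hold with $b$ depending only on $(a,\bar d,\rho)$.*

(i) *If $X$ is log-concave with mean zero and $a^{-1}I\preceq\operatorname{cov}(X)\preceq aI$, then all three conditions hold with $S$ constant and $\rho=1/\{9(2a\bar d)^{1/2}\}$.*

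(ii) *Suppose that $X\mid S\sim N(\mu_S,\Sigma_S)$, where $a^{-1}I\preceq\Sigma_S\preceq aI$ and $E\exp(|v^{\mathrm T}\mu_S|/a)\le2$ for all unit $v$. Then all three conditions hold for any fixed $\rho>0$.*

(iii) *If the coordinates of $X$ are independent, centered, and bounded by $a$, then the tail bound and* A2 *hold with $S$ constant.*

*Moreover, each condition is preserved, with a larger $b$, when the law of $X$ is reweighted by a density with values in $[1/a,a]$.*

Case (i) includes the uniform distribution on any standardized convex body, and skewed designs such as independent centered exponential variables. In case (ii), the mixing distribution is otherwise unrestricted. It includes $X=X_0+\xi$, where $X_0$ is *any* vector with uniformly exponential tails and $\xi$ is independent normal noise of arbitrarily small fixed variance. The linearity condition generally fails in both cases. Case (iii) shows that Theorem 1 also covers purely discrete covariates.

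## 5. Discussion

For the designs in Proposition 2(i)–(ii), and under our smoothness and overlap conditions, the linearity condition is not needed for polynomial-time estimation of the central subspace. Neither is a model for censoring or a consistent initial value. Because $C\equiv1$ is allowed, the results also cover studies with no loss to follow-up.

The procedure has clear limitations. Its tuning uses the constants in the assumptions, and its exponents are far too large for a literal implementation. We therefore report no numerical results. We also make no claim of semiparametric efficiency. The penalized regression (3.3) may still be useful with a low degree and a pruned search, as a way of escaping local minima.

Two questions remain. One is the smallest power of $p$ that suffices for a given link and design. The other is whether Theorem 1 holds for every sub-Gaussian design, without A2.

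## A. Appendix

### A.1. Notation and Preliminary Lemmas

The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $(b,\bar d)$. A quantity is *polynomially bounded* if it is at most $(p/\sigma)^K$ for some $K=K(\eta,b,\bar d)$. Note that $p/\sigma\ge2$. By A1 and Hölder's inequality, each fixed moment of a product of a bounded number of unit linear forms in $X$ is bounded by a constant.

**Lemma 1.** *Under* A1, *there is $c_1\ge1$ such that the following hold for $d\le\bar d$ and $g\in\mathcal F_d$.*

(a) *$\|g_B-g_{B'}\|\le c_1\|B-B'\|_F$ for all $p\times d$ matrices $B,B'$.*

(b) *For $A,B\in\mathcal O_d$, the function $g_{P_AB}$ is within $c_1/m$ of an element of $\mathcal G_m(A)$ whose coefficients are bounded by $b$.*

*Proof.* Part (a) follows from the Lipschitz property and A1. For (b), note that $g_{P_AB}(t,x)=g(t,MA^{\mathrm T}x)$, where $M=B^{\mathrm T}A$ has operator norm at most one. Use the value at the center of each cube, and zero on the remainder cell. The error is at most
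$$b(d+1)^{1/2}/m+b\,\mathrm{pr}(|A^{\mathrm T}X|_\infty\ge m)^{1/2}\lesssim1/m. \qquad\square$$

The next lemma is a form of Bernstein's weighted approximation theorem.

**Lemma 2.** *For $a,\eta>0$, there is a finite set of polynomials on $\mathbb R^d$ with the following property. For each $b$-Lipschitz $F$ with $F(0)=0$, some member $q$ satisfies $|F(w)-q(w)|\le\eta e^{a|w|}$ for all $w$.*

*Proof.* By the Arzelà–Ascoli theorem, the functions $F(w)e^{-a|w|}$ form a relatively compact subset of $C_0(\mathbb R^d)$. It is thus enough to show that the functions $q(w)e^{-a|w|}$ are dense in this space. Suppose that a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-a|w|}\mu(dw)$ is analytic near $\mathbb R^d$, and all of its derivatives vanish at zero. Hence $\mu=0$, and the Hahn–Banach theorem gives density. $\square$

**Lemma 3.** *Suppose that* A1 *holds. For each $\eta$, there are constants $k,m_0,K_1$, depending only on $(\eta,b,\bar d)$, with the following property. Let $A,B\in\mathcal O_d$, $g\in\mathcal F_d$, $\|D\|_F\le\sigma$, and $B'=P_AB+D$, and let $m$ be as in Proposition 1. Then some $h^*$ of the form* (3.2) *satisfies*
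$$\|g_{B'}-h^*\|\le2\eta\sigma,\qquad\mathcal E(h^*)\le K_1\sigma^2,\qquad|h^*|\le\Lambda,$$
*where $\Lambda$ is polynomially bounded and does not depend on $(A,B,D,g)$. The polynomials in $h^*$ depend on $x$ only through $D^{\mathrm T}x$.*

*Proof.* Put $M=B^{\mathrm T}A$ and
$$G(t,u,w)=\frac{g(t,Mu+\sigma w)-g(t,Mu)}\sigma=\int_0^1w^{\mathrm T}\nabla_zg(t,Mu+y\sigma w)\,dy .$$
This function vanishes at $w=0$, is $b$-Lipschitz in $w$, and is $b|w|$-Lipschitz in $(t,u)$. With $U=A^{\mathrm T}X$ and $Z=D^{\mathrm T}X/\sigma$,
$$g_{B'}(t,X)=g_{P_AB}(t,X)+\sigma G(t,U,Z).$$
The columns of $D/\sigma$ have length at most one. Thus A1 and convexity give $E\exp\{|Z|/(bd)\}\le2$.

On each cube $I\in\mathcal I_{m_0}$, replace $(t,u)$ in $G$ by the center $(t_I,u_I)$. On the remainder cell, replace $G$ by zero. By A1 and the Cauchy–Schwarz inequality, the error has norm $\lesssim1/m_0$. Choose $m_0$ so that this is at most $\eta/2$.

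Next, Lemma 2 gives polynomials $q_I$, from a fixed finite set, such that
$$|G(t_I,u_I,w)-q_I(w)|\le(\eta/4)\exp\{|w|/(2bd)\}.$$
Substituting them adds an error of norm at most $\eta/2$.

Let $k\ge1$ bound the degrees in this finite set. Take $\theta_I^*(x)=\sigma q_I(D^{\mathrm T}x/\sigma)$, with $\theta^*_I=0$ on the remainder cell, and take the $a_I$ from Lemma 1(b). The total error is at most $\eta\sigma+c_1/m\le2\eta\sigma$. The chain rule gives $\|\nabla^j\theta_I^*(X)\|_F\le\sigma\|\nabla^jq_I(Z)\|_F$, which proves the bound on $\mathcal E(h^*)$. Finally, $h^*$ has polynomially many coefficients, each bounded by a constant. $\square$

**Lemma 4.** *Under* A1–A4, *there is $c_0=c_0(b,\bar d)\in(0,1]$ such that $\|f-h\|\ge c_0\Delta(A,B_0)$ whenever $A\in\mathcal O_d$, $d\le d_0$, and $h$ is a function of $(t,A^{\mathrm T}X,S)$. In particular, $\bar e_m(A)\ge c_0\Delta(A,B_0)$.*

*Proof.* Write $\Delta=\Delta(A,B_0)$, and assume $\Delta>0$. Let $W$ be an orthonormal basis of the range of $(I-P_A)B_0$. Put $M=B_0^{\mathrm T}A$ and $J=B_0^{\mathrm T}W$. Then $(M,J)$ has orthonormal rows, $\|J\|_F=\Delta$, and $B_0^{\mathrm T}X=MA^{\mathrm T}X+JW^{\mathrm T}X$. By A4(1), and A4(2) applied to $(A,W)$,
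$$\|f-h\|^2\ge b^{-3}\inf_{a(\cdot,\cdot)}\iiint\{\lambda(t,Mu+J\xi)-a(t,u)\}^2\,d\xi\,du\,dt, \tag{A.1}$$
where $u$ and $\xi$ range over centered cubes of half-side $\rho$.

We use the Sobolev interpolation inequality on a cube (Adams and Fournier (2003, Theorem 5.2)). For each $\omega>0$, there is $K_\omega$ such that
$$\int|\nabla F|^2\le\omega\int\|\nabla^2F\|_F^2+K_\omega\int F^2 .$$
Apply it in $\xi$ to $F=\{\lambda(t,Mu+J\xi)-a(t,u)\}/\Delta$, and integrate over $(t,u)$. The gradient $\nabla_\xi F=J^{\mathrm T}\nabla_z\lambda/\Delta$ is $b\Delta$-Lipschitz, so the first term on the right is $\lesssim\omega$.

The cube of $(u,\xi)$ contains the ball of radius $\rho$. Therefore, the image of its Lebesgue measure under $(M,J)$ has density $\gtrsim1$ on $\{|z|\le\rho/2\}$. By A4(3), the left side is $\gtrsim\|J\|_F^2/\Delta^2=1$. Choosing $\omega$ small gives $\iiint F^2\gtrsim1$, and (A.1) completes the proof. $\square$

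**Lemma 5.** *Let $0\le f\le b$, and let $\psi(t,x)$ be a vector of features that vanishes for $x$ outside a set $\Omega$. Suppose that $G=E\int R_t\psi\psi^{\mathrm T}dt$ has eigenvalues bounded away from zero, and that $E\int|\psi|^4dt=O(n^{1/2})$. Let $\widehat\beta$ minimize $\widehat L(\psi^{\mathrm T}\beta)$. Then, for any nonrandom $\beta^*$, any prescribed block of $q\ge1$ coordinates of $\widehat\beta-\beta^*$ has norm*
$$O_p\left\{(q/n)^{1/2}+\|f1_\Omega-\psi^{\mathrm T}\beta^*\|\right\}.$$

*Proof.* Put $\varphi=f1_\Omega-\psi^{\mathrm T}\beta^*$. Let $\widehat G$ be the sample version of $G$. Let $Z_1$ and $Z_2$ be the sample means of $\int\psi\,(dN_t-R_tf\,dt)$ and $\int R_t\psi\varphi\,dt$, respectively.

A second moment calculation gives $\|\widehat G-G\|_F=O_p(n^{-1/4})$. Hence, with probability tending to one, $\widehat G$ has a bounded inverse and $\widehat\beta-\beta^*=\widehat G^{-1}(Z_1+Z_2)$.

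The martingale isometry gives $EZ_1=0$ and $\operatorname{cov}(Z_1)\preceq bG/n$. Thus $q$ coordinates of $G^{-1}Z_1$ have norm $O_p\{(q/n)^{1/2}\}$. Since $\operatorname{tr}G=O(n^{1/4})$, we also have $|Z_1|=O_p(n^{-3/8})$, and so $|(\widehat G^{-1}-G^{-1})Z_1|=O_p(n^{-5/8})$.

Finally, $|\widehat G^{-1/2}Z_2|$ is the empirical norm of an empirical projection of $\varphi$. It is therefore $O_p(\|\varphi\|)$ by Markov's inequality. $\square$

### A.2. Proof of Proposition 1

*Proof.* Take $k,m_0,K_1,\Lambda$ from Lemma 3, and set
$$r=\lceil2\bar dK_1\gamma/\eta^2\rceil,\qquad\zeta=(\eta\sigma/\Lambda)^2 .$$
Let $h^\circ$, with polynomials $\theta_I^\circ$, minimize the population version of (3.3). Put $\varphi=f-h^\circ$ and
$$\varrho^2=\|\varphi\|^2+\gamma\mathcal E(h^\circ)+\zeta|h^\circ|^2 .$$
The normal equations state that
$$\langle\varphi,h\rangle=\gamma\mathcal E(h^\circ,h)+\zeta\,h^\circ\!\cdot h \tag{A.2}$$
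for every $h$ of the form (3.2), where the dot is the inner product of coefficient vectors. Taking $h=h^\circ$ gives $\langle\varphi,f\rangle=\varrho^2$.

The first step is to compare $\bar e_m(A)$ with $\varrho$. In $h^\circ$, replace each $\theta_I^\circ(X)$ by its conditional mean given $S$. Because $\mathcal I_m$ refines $\mathcal I_{m_0}$, the result is admissible in the definition of $\bar e_m(A)$. The cells are disjoint and $R_t\le1$, so by A2 the change has squared norm at most
$$\sum_IE\operatorname{var}\{\theta_I^\circ(X)\mid S\}\le b(\log p)\mathcal E(h^\circ)=\eta^2\gamma\mathcal E(h^\circ)\le\eta^2\varrho^2 .$$
Therefore,
$$\bar e_m(A)\le(1+\eta)\varrho. \tag{A.3}$$
If $\varrho\le\eta\sigma$, then (3.5) follows. Assume from now on that $\varrho>\eta\sigma$.

The second step is to control the directions outside $V=V(A)$. Let $\Gamma$ be the population version of (3.4), computed from $h^\circ$. It is positive semidefinite, with $\operatorname{tr}\Gamma=\mathcal E(h^\circ)\le\varrho^2/\gamma$.

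In coordinates, $h^\circ=(G+\zeta I)^{-1}y$ and $\widetilde h=(\widehat G+\zeta I)^{-1}\widehat y$. Here $G$ and $\widehat G$ are positive semidefinite and of polynomially bounded size. The entries of $\widehat G$ and $\widehat y$ are sample means of variables with polynomially bounded second moments, and their expectations are the entries of $G$ and $y$. We have
$$|\widetilde h-h^\circ|\le\zeta^{-1}|\widehat y-y|+\zeta^{-2}\|\widehat G-G\|_F\,|y| .$$
Each entry of $\widehat\Gamma$ is a quadratic form in $\widetilde h$ whose coefficients are sample means of the same kind.

For any fixed $K'$, Chebyshev's inequality and a union bound show that all of these means are within $(p/\sigma)^{-K'}$ of their expectations with probability at least $1-\alpha$, provided that $n\ge(p/\sigma)^K/\alpha$ and $K$ is large enough. Since $\zeta^{-1}$ is polynomially bounded, a large $K'$ ensures that, on this event,
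$$\|\widehat\Gamma-\Gamma\|_{\mathrm{op}}\le\frac{(\eta\sigma)^2}{2\gamma r}.$$
The event does not depend on $(B,g)$. The $(r+1)$th largest eigenvalue of $\Gamma$ is at most $\operatorname{tr}\Gamma/r$. By Weyl's inequality, every unit vector $w\perp V$ thus satisfies
$$w^{\mathrm T}\Gamma w\le\frac{\varrho^2}{\gamma r}+\frac{(\eta\sigma)^2}{\gamma r}\le\frac{2\varrho^2}{\gamma r}. \tag{A.4}$$

The third step is to test the residual against a competitor. Fix $g\in\mathcal F_d$ and $B\in\mathcal O_d$ with $\Delta(A,B)\le\sigma$. Put $D=(I-P_V)B$ and $B'=P_AB+D$. Then $\|D\|_F\le\sigma$ and $B-B'=(P_V-P_A)B$. Take $h^*$ from Lemma 3.

Let $w_1,\ldots,w_{d'}$, with $d'\le d$, be an orthonormal basis of the range of $D$. These vectors are orthogonal to $V$. The polynomials in $h^*$ have zero derivative along every direction orthogonal to all of the $w_l$. Hence
$$\mathcal E(h^\circ,h^*)=\sum_{l\le d'}\sum_I\sum_{j\ge0}E\langle\nabla^j\partial_{w_l}\theta_I^\circ,\nabla^j\partial_{w_l}\theta_I^*\rangle .$$
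The Cauchy–Schwarz inequality, (A.4), and the choice of $r$ give
$$\gamma|\mathcal E(h^\circ,h^*)|\le\gamma\Big(\sum_{l\le d'}w_l^{\mathrm T}\Gamma w_l\Big)^{1/2}\mathcal E(h^*)^{1/2}\le\varrho\sigma\Big(\frac{2dK_1\gamma}r\Big)^{1/2}\le\eta\sigma\varrho .$$
In addition, $\zeta|h^\circ||h^*|\le\zeta^{1/2}\varrho\Lambda=\eta\sigma\varrho$. By (A.2), $|\langle\varphi,h^*\rangle|\le2\eta\sigma\varrho$.

Since $\|\varphi\|\le\varrho$, Lemmas 1(a) and 3 now give
$$\begin{aligned}\varrho^2&=\langle\varphi,f-g_B\rangle+\langle\varphi,g_B-g_{B'}\rangle+\langle\varphi,g_{B'}-h^*\rangle+\langle\varphi,h^*\rangle\\&\le\varrho\left\{\|f-g_B\|+c_1\|(P_V-P_A)B\|_F+4\eta\sigma\right\}.\end{aligned}$$
Dividing by $\varrho$ and using (A.3) proves (3.5). $\square$

### A.3. Proofs of Theorems 1 and 2

We first analyze one pass of Steps b1–b3.

**Lemma 6.** *Suppose that* A1–A2 *hold. Consider one pass at scale $\sigma$ from a root $A_0$. There is $K=K(\eta,b,\bar d)$ such that, if $n\ge(p/\sigma)^K/\alpha$, the pass takes at most $n(p/\sigma)^K$ operations, and the following hold with probability at least $1-\alpha$.*

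(a) *For all $g\in\mathcal F_d$ and $B\in\mathcal O_d$ with $\Delta(A_0,B)\le\sigma$,*
$$\min_{A\in\mathcal L}\bar e_m(A)\le(1+\eta)(\|f-g_B\|+5\eta\sigma).$$

(b) *$|\widehat L(\widehat h_d)-L(\widehat h_d)|\le(\eta\sigma)^2$ and $\|f-\widehat h_d\|\le\min_{A\in\mathcal L}e_m(A)+2\eta\sigma$.*

*Proof.* For $0<\omega\le1$, the points of the lattice $\omega q^{-1/2}\mathbb Z^q$ in the unit ball of $\mathbb R^q$ form an $\omega$-net, as is seen by rounding toward zero. A volume comparison shows that there are at most $(9/\omega)^q$ of them. They can be listed coordinate by coordinate, at a cost per point that is polynomial in $q$.

For the net of $H$, we have $q\le d(d+r)=O(\log p)$ and $\omega=\tau/4$ is constant. For the net of $Q$, the dimension is constant and the mesh is proportional to $\sigma$. Each node therefore has polynomially many children. The number of generations is constant, so $|\mathcal L|$ is polynomially bounded. This proves the bound on the running time.

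Condition on the data used in earlier generations, and apply Proposition 1 with a union bound. With probability at least $1-\alpha/2$, its conclusion holds at every expanded node.

Fix $(B,g)$ as in (a), and consider an expanded node $A$ with $\Delta(A,B)\le\sigma$. Write $V=V(A)$. If $\|(P_V-P_A)B\|_F\le\tau\sigma$, then (3.5) and $c_1\tau=\eta$ give (a). Otherwise, write
$$P_VB=A(A^{\mathrm T}B)+\sigma H_0,\qquad H_0=(P_V-P_A)B/\sigma,\qquad\|H_0\|_F\le1 .$$
Some matrix $\bar B=AQ+\sigma H$ in Step b1 is within $\tau\sigma/2$ of $P_VB$. Its columns lie in $V$, so the corresponding child $A'$ satisfies
$$\Delta^2(A',B)\le\|B-\bar B\|_F^2=\|(I-P_V)B\|_F^2+\|P_VB-\bar B\|_F^2\le\Delta^2(A,B)-\tfrac34\tau^2\sigma^2 .$$
We may then repeat the argument at $A'$. Starting from $\Delta^2(A_0,B)\le\sigma^2$, the second alternative cannot occur $\lceil2/\tau^2\rceil$ times in succession. This proves (a).

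For $h\in\mathcal G_m(A)$ with coefficients in $[0,b]$, the difference $\widehat L(h)-L(h)$ is a linear combination, with bounded coefficients, of the errors in the mean event counts and mean exposure times of the cells. There are polynomially many cells and nodes. By Chebyshev's inequality, with probability at least $1-\alpha/2$, we have $|\widehat L-L|\le(\eta\sigma)^2$ for all functions considered in Step b3.

The infimum defining $e_m(A)$ is attained with coefficients that are weighted averages of $f$, and these lie in $[0,b]$. Thus (3.1) gives $\|f-\widehat h_d\|^2\le\min_{A\in\mathcal L}e_m^2(A)+2(\eta\sigma)^2$, which proves (b). $\square$

*Proof of Theorem 1.* Let $g$ be $b$-Lipschitz with $|g|\le b$. Put $\widetilde g(t,z)=Eg(t,z+\omega\xi)$, where $\xi\sim N(0,I_d)$ and $\omega=\varepsilon/(4bd^{1/2})$. Then $|\widetilde g-g|\le\varepsilon/4$. The gradient $\nabla_z\widetilde g=\omega^{-1}E\{\xi g(t,z+\omega\xi)\}$ is Lipschitz with constant $bd^{1/2}/\omega$. Thus $\widetilde g\in\mathcal F_d$ after $b$ is enlarged to a constant depending on $\varepsilon$, and A1–A2 remain valid with this constant.

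Apply Lemma 6 with the enlarged constant and $\sigma=\bar d^{1/2}$. Every $B\in\mathcal O_d$ satisfies $\Delta(A_0,B)\le\sigma$, and $\bar e_m=e_m$ because $S$ is constant. Hence, simultaneously for all $B$ and $g$,
$$\|f-\widehat h_d\|\le(1+\eta)(\|f-g_B\|+\varepsilon/4+5\eta\sigma)+2\eta\sigma .$$
Since $\|f-g_B\|\le2b$ with the original $b$, a sufficiently small $\eta$ gives the result. $\square$

*Proof of Theorem 2.* Choose $\eta$ so that $(10c_1/c_0+3)\eta\le c_0/2$, and put $\varepsilon_0=c_0^2/(4\bar d)$. There are $O\{\log(1/\varepsilon)\}$ passes, all with $\sigma>\varepsilon/2$. For large $K$, the running time is as stated, and the conclusions of Lemma 6 hold in all passes with probability at least $1-\alpha$. We include in this event the bounds of Lemma 6(b) for Step a, which have the same proof.

Let $d=d_0\ge1$, and suppose that the root of a pass satisfies $\Delta(A_0,B_0)\le\sigma$. This is true for the first pass. Apply Lemma 6(a) with $g_B=f$. Together with Lemma 4, it gives a node $A$ with
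$$c_0\Delta(A,B_0)\le\bar e_m(A)\le10\eta\sigma .$$
By Lemma 1, $e_m(A)\le c_1\Delta(A,B_0)+\eta\sigma$. Lemmas 4 and 6(b) then yield
$$c_0\Delta(\widehat B_{d_0},B_0)\le\|f-\widehat h_{d_0}\|\le(10c_1/c_0+3)\eta\sigma\le c_0\sigma/2 .$$
The new root therefore satisfies the hypothesis at scale $\sigma/2$. In the last pass $\sigma\le\varepsilon$, so that
$$\|P_{\widehat B_{d_0}}-P_{B_0}\|_F\le\varepsilon,\qquad\|f-\widehat h_{d_0}\|\le\varepsilon/2 .$$
If $d_0=0$, the first bound is trivial, and the second follows from Lemmas 1(b) and 6(b).

It remains to consider Step c. Put $\ell_d=\widehat L(\widehat h_d)+\|f\|^2$. By Lemma 6(b), $\ell_d$ is within $\varepsilon^2/4$ of $\|f-\widehat h_d\|^2$. In particular, $\ell_{d_0}\le\varepsilon^2/2$. For $d>d_0$,
$$\ell_d-\ell_{d_0}+\varepsilon(d-d_0)\ge\varepsilon-3\varepsilon^2/4>0 .$$
For $d<d_0$, we have $\Delta^2(\widehat B_d,B_0)\ge d_0-d\ge1$, so Lemma 4 gives
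$$\ell_d-\ell_{d_0}+\varepsilon(d-d_0)\ge c_0^2-3\varepsilon^2/4-\bar d\varepsilon>0 .$$
Hence $\widehat d=d_0$. $\square$

### A.4. Proof of Theorem 3

*Proof.* All stochastic bounds below are uniform over the stated class. Take $\alpha=n^{-1/4}$. Then $(p/\varepsilon)^K/\alpha\le n^{3/4}$, so Theorem 2 applies to half of the sample for large $n$. With probability tending to one, $\widehat d=d_0$ and $\Delta(\widehat B,B_0)\le\varepsilon$. We may assume that $d=d_0\ge1$. Note that $p\le n^{1/4}$, $\varepsilon\ge n^{-1/4}$, and $m_1^{d+1}\le m_2^{d+1}\le n^{1/4}$.

Consider one application of Step d, conditionally on an input $A$ with $\Delta=\Delta(A,B_0)=O_p(\varepsilon)$. When $\Delta\le1/2$, the singular values of $M=B_0^{\mathrm T}A$ lie in $[3^{1/2}/2,1]$. Put
$$D^*=(I-P_A)B_0(M^{\mathrm T})^{-1},\qquad\ell(t,u)=\lambda(t,Mu),\qquad U=A^{\mathrm T}X .$$
Then $B_0=(A+D^*)M^{\mathrm T}$, $A^{\mathrm T}D^*=0$, and $\|D^*\|_F\le2\Delta$. Moreover,
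$$f(t,X)=\ell(t,U+D^{*\mathrm T}X)=\ell(t,U)+\nabla_u\ell(t,U)^{\mathrm T}D^{*\mathrm T}X+O(|D^{*\mathrm T}X|^2). \tag{A.5}$$

Choose a cellwise basis of $\mathcal P_m$ that is orthonormal for Lebesgue measure. By rescaling a fixed cell, an element with coefficient vector $\beta$ has supremum norm $O(m^{(d+1)/2}|\beta|)$, and its gradient has supremum norm $O(m^{(d+3)/2}|\beta|)$. Cellwise Taylor polynomials approximate $\ell$ within $O(m^{-s})$ and its gradient within $O(m^{1-s})$. We apply Lemma 5 to both fits, with $\Omega=\{x:A^{\mathrm T}x\in[-\rho,\rho]^d\}$.

For the first fit, A4(1)–(2) bound the Gram matrix from below, and the squared feature norm is $O(n^{1/4})$. By Lemma 5, the fitted coefficients differ from those of the Taylor approximation by
$$O_p\{(m_1^{d+1}/n)^{1/2}+\Delta+m_1^{-s}\}=O_p(\varepsilon).$$
Since $\varepsilon\le m_1^{-s}$ and $s-(d+3)/2\ge1$, it follows that
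$$\sup|\widehat w-\nabla_u\ell|=O_p(m_1^{(d+3)/2}\varepsilon+m_1^{1-s})=O_p(1/m_1), \tag{A.6}$$
where the supremum is over $[0,1]\times[-\rho,\rho]^d$. The image of $[-\rho,\rho]^d$ under $M$ contains the ball of radius $\rho/2$. Thus, by A4(3) and (A.6), with probability tending to one, $\widehat w$ is bounded and $\iint\widehat w\widehat w^{\mathrm T}du\,dt\succeq(2b)^{-1}I$.

For the second fit, condition also on $\widehat w$, and use orthonormal coordinates for $D$. Given $D$ with $A^{\mathrm T}D=0$, let $W$ be an orthonormal basis of its range. Apply A4(1)–(2) to $(A,W)$, and integrate over the symmetric cube of $W^{\mathrm T}X$. The cross term vanishes, and we obtain
$$\|g_A+\widehat w^{\mathrm T}D^{\mathrm T}x\|^2\gtrsim\iint(g^2+|D\widehat w|^2)\,du\,dt\gtrsim|\beta|^2+\|D\|_F^2,$$
where $\beta$ is the coefficient vector of $g$. This bounds the Gram matrix from below. The squared feature norm is $O(m_2^{d+1}+|X|^2)$, and $E|X|^4\lesssim p^2\le n^{1/2}$. Hence Lemma 5 applies.

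Take as the target the Taylor approximation of $\ell$ together with $D^*$. By (A.5) and (A.6), the approximation error is $O_p(m_2^{-s}+\Delta/m_1+\Delta^2)$, where $m_2^{-s}=O(n^{-1/2})$ and $\Delta=O_p(1/m_1)$. The block $D$ has at most $pd$ coordinates. The updated matrix $A'$ therefore satisfies
$$\Delta(A',B_0)\le\|(\widehat D-D^*)M^{\mathrm T}\|_F=O_p\{(p/n)^{1/2}+\Delta/m_1\}.$$

This is again $O_p(\varepsilon)$, so the argument can be repeated a fixed number of times. Because $m_1^{-2Ks}=O(n^{-1/2})$, the error after $2Ks$ iterations is $O_p\{(p/n)^{1/2}\}$. Each iteration solves two linear systems of size $O(n^{1/4})$, so the total running time is polynomial in $n$. $\square$

### A.5. Proof of Proposition 2

*Proof.* For (i), Klartag (2023) proved that every log-concave vector in $\mathbb R^p$, $p\ge2$, with identity covariance satisfies
$$\operatorname{var}\{\theta(X)\}\le c\,(\log p)\,E|\nabla\theta(X)|^2$$
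for smooth $\theta$, with a universal constant $c$. A linear change of variables gives A2. Marginals of log-concave vectors are log-concave. A centered log-concave variable $\xi$ with unit variance satisfies $\mathrm{pr}(|\xi|>t)\le e^{1-t}$, and a centered log-concave density on $\mathbb R^j$ with identity covariance is at least $2^{-8j}$ on the ball of radius $1/9$ (Lovász and Vempala (2007, Section 5)). After standardizing the marginals, these facts give the tail bound and A4(2).

For (ii), A2 follows from the normal Poincaré inequality, applied conditionally on $S$. The tail bound follows from those of $\mu_S$ and $X-\mu_S$. By Markov's inequality, $|W^{\mathrm T}\mu_S|$ is bounded by a constant with probability at least $1/2$. On this event, the conditional normal density of $W^{\mathrm T}X$ is bounded below on $[-\rho,\rho]^j$.

For (iii), the tail bound follows from Hoeffding's inequality. Let $X^{(i)}$ be $X$ with its $i$th coordinate replaced by an independent copy. The Efron–Stein inequality, Taylor's formula, and the Cauchy–Schwarz inequality give
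$$\operatorname{var}\{\theta(X)\}\le\sum_iE\{\theta(X^{(i)})-\theta(X)\}^2\le\sum_{l\ge1}\frac{(2a)^{2l}}{(l!)^2}\sum_i\sum_{j\ge1}E\{\partial_i^j\theta(X)\}^2\le e^{4a}\mathcal E(\theta).$$

Finally, reweight the law of $X$, keeping the conditional law of $S$ given $X$. Expectations of nonnegative variables change by a factor of at most $a$, and conditional laws given $S$ by a factor of at most $a^2$. This preserves A4(2) and, by Jensen's inequality, the tail bound. It also preserves A2, because $E\operatorname{var}(\theta\mid S)$ is the infimum of $E\{\theta-u(S)\}^2$ over functions $u$. $\square$

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces.* 2nd Edition. Academic Press.

Babichev, D. and Bach, F. (2018). Slice inverse regression with score functions. *Electron. J. Stat.* **12**, 1507–1543.

Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R. and Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. In *Conference on Learning Theory*.

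Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 1171–1196.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025a). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025b). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. In *Conference on Learning Theory*.

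Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29**, 1537–1566.

Huang, M.-Y. and Chan, K. C. G. (2020). Sufficient dimension reduction with simultaneous estimation of effective dimensions for time-to-event data. *Statist. Sinica* **30**, 1285–1311.

Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems* **24**.

Kalai, A. T., Klivans, A. R., Mansour, Y. and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* **37**, 1777–1805.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

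Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–342.

Li, K.-C., Wang, J.-L. and Chen, C.-H. (1999). Dimension reduction for censored regression data. *Ann. Statist.* **27**, 1–23.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Lu, W. and Li, L. (2011). Sufficient dimension reduction for censored regression. *Biometrics* **67**, 513–523.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107**, 168–179.

Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *J. Mach. Learn. Res.* **14**, 1665–1714.

Sun, Q., Zhu, R., Wang, T. and Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* **106**, 181–196.

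Vempala, S. and Xiao, Y. (2011). Structure from local optima: Learning subspace juntas via higher order PCA. arXiv:1108.3329.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B. Stat. Methodol.* **64**, 363–410.

Xia, Y., Zhang, D. and Xu, J. (2010). Dimension reduction and semiparametric estimation of survival models. *J. Amer. Statist. Assoc.* **105**, 278–290.

Zhao, G., Ma, Y. and Lu, W. (2017). Efficient estimation for dimension reduction with censored data. arXiv:1710.05377.
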